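# The bundle-filter method without assuming bounded iterates: convergence theorems and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle-filter method of Karas, Ribeiro, Sagastizábal and Solodov is known to have at least one optimal accumulation point when its serious iterates are bounded. Its authors asked whether boundedness can be dispensed with. We answer this question for convex problems with a Slater point and a finite optimal value, with proximal parameters bounded above and away from zero. The assumption cannot simply be deleted: the method can diverge on a planar problem with a compact feasible set. However, if the subgradients at serious iterates are bounded and restoration steps obey an implementable condition, then the whole sequence is minimizing and asymptotically feasible. Neither hypothesis can be omitted, and even under both the iterates need not converge. We then add one inequality to the acceptance test. With the same restoration condition and no bound on subgradients, the whole sequence now converges to a solution whenever one exists. In that case the objective error is $o(1/k)$ and the infeasibility is $o(1/k^2)$ after $k$ serious steps.

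**Keywords** Nonsmooth convex optimization · Bundle methods · Filter methods · Convergence of iterates

**Mathematics Subject Classification** 90C25 · 90C30 · 65K05

## 1 Introduction

Let $f,c:\mathbb R^n\to\mathbb R$ be convex functions, given by an oracle that returns their values and one subgradient of each. The problem to be solved is

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)\le 0. \tag{1}$$

Throughout, we assume that the optimal value $f^*$ is finite and that there is a Slater point $\bar x$, so that $c(\bar x)<0$. The solution set may be empty or unbounded.

Karas, Ribeiro, Sagastizábal and Solodov [10] proposed to generate candidates by proximal bundle steps on the improvement function $\max\{f(\cdot)-f(x^k),c(\cdot)\}$, and to judge them by a filter. Their main result [10, Theorem 3] says that an infinite *bounded* sequence of serious iterates has *at least one* optimal accumulation point. They raise the question of removing the boundedness assumption.

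For unconstrained proximal bundle methods no such assumption is needed, and a Fejér-type argument gives convergence of the iterates when a minimizer exists [2]. For (1), the methods of [12,18] use descent tests for improvement functions. The analysis in [18] assumes bounded iterates, and shows that a bounded feasible set guarantees this. More recent complexity results concern proximal bundle methods [4,14] and level methods for constrained problems [3,15], and involve no filter. On the filter side, the nonsmooth method of [5] works over a bounded polyhedron. For smooth problems with iterates in a compact set, a slanting filter makes all accumulation points stationary [9]. We know of no earlier answer to the question in [10].

The difficulty is that a filter lets either $f$ or the infeasibility grow by much more than the model predicts. We prove the following.

- For the method of [10], bounded subgradients at the serious iterates and a condition (R) on restoration imply $f(x^k)\to f^*$ and $c^+(x^k)\to0$ along the whole sequence. Thus *every* accumulation point is optimal (Theorem 1).
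- With one extra acceptance inequality, (R) alone gives the same conclusion. Moreover, if a solution exists then the whole sequence converges, with last-iterate rates (Theorem 2).
- Theorem 1 fails if either of its two hypotheses is omitted (Theorem 3 and Example 1). In particular, [10, Theorem 3] is false without boundedness, even when the feasible set is compact.
- The conclusion of Theorem 1 cannot be upgraded to convergence of the iterates, even for Lipschitz data and a run without restoration (Theorem 4).

Section 2 describes the algorithm, Sect. 3 contains the positive results, and Sect. 4 the counterexamples.

The norm is Euclidean, $a^+=\max\{a,0\}$, and $c^+(x)=c(x)^+$. We recall two consequences of the Slater condition. First, $f^*=\inf\{f(z):c(z)<0\}$, by convexity. Second, by [17, Theorem 28.2] there is $\lambda\ge0$ such that

$$f(x)\ge f^*-\lambda c^+(x)\quad\text{for all }x. \tag{2}$$

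## 2 Description of the algorithm

For the serious iterate $x^k$ we write

$$f_k=f(x^k),\qquad c_k=c^+(x^k),\qquad h_k(\cdot)=\max\{f(\cdot)-f_k,\ c(\cdot)\}.$$

### 2.1 The bundle technique

Each element of the bundle provides an affine minorant of $h_k$, called its *cut*. The cut of an oracle element, computed at a point $y^i$, is

$$\begin{cases} f(y^i)-f_k+\langle g_f^i,\cdot-y^i\rangle &\text{if } f(y^i)-f_k\ge c(y^i),\\ c(y^i)+\langle g_c^i,\cdot-y^i\rangle&\text{otherwise.}\end{cases} \tag{3}$$

An aggregate element is an affine function, which is lowered by $(f_{k+1}-f_k)^+$ at each serious step. These rules are formulas (7)–(12) of [10], written without linearization errors.

Let $\psi$ be the maximum of the cuts. The candidate and the predicted decrease are

$$y=\operatorname*{argmin}_z\Big\{\psi(z)+\frac\mu2\|z-x^k\|^2\Big\},\qquad \delta=c_k-\psi(y)-\frac\mu2\|y-x^k\|^2. \tag{4}$$

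A point $y$ is the candidate if and only if $\mu(x^k-y)$ is a convex combination of gradients of cuts that are largest at $y$. The corresponding *aggregate* is $\psi(y)+\mu\langle x^k-y,\cdot-y\rangle$, which minorizes $\psi$. The following inequalities are standard; see [2].

**Lemma 1** *For every $z\in\mathbb R^n$,*

$$\|y-x^k\|^2\le 2\delta/\mu, \tag{5}$$
$$h_k(z)\ge c_k-\delta-\sqrt{2\mu\delta}\,\|z-x^k\|, \tag{6}$$
$$\|y-z\|^2\le\|x^k-z\|^2+\tfrac2\mu\big(h_k(z)-c_k+\delta\big). \tag{7}$$

*Proof* The value of the aggregate at $z$ is $c_k-\delta+\frac\mu2(\|y-z\|^2-\|x^k-z\|^2)$, and it is at most $h_k(z)$. This is (7), and $z=x^k$ gives (5). The aggregate is at least $c_k-\delta$ at $x^k$, and its gradient has norm at most $\sqrt{2\mu\delta}$. This gives (6). □

### 2.2 Filter strategy

The serious iteration $i$ is an *$f$-iteration* if $f_{i+1}<f_i$, and a *$c^+$-iteration* otherwise. Let $I_k$ consist of $k$ and all $c^+$-iterations $i<k$. A point $y$ is *not forbidden* if

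$$f(y)<f_i-\alpha_fc_i\quad\text{or}\quad c^+(y)<\alpha_cc_i\qquad\text{for every }i\in I_k. \tag{8}$$

Discarding dominated filter entries, as in [10], affects neither (8) nor the restoration step below. The two alternative tests in Step 4 of [10] amount to

$$c_k>m_2\delta\quad\text{or}\quad f(y)\le f_k+c_k-m_1\delta. \tag{9}$$

Let $\delta_i$ be the last value of $\delta$ computed at $x^i$, and put $q_i=c_i+\delta_i$. The extra inequality, which we call the *cap*, is

$$h_k(y)\le K\min\{q_0,\dots,q_{k-1},\ c_k+\delta\},\qquad K\in[1,\infty]. \tag{10}$$

An upper bound on infeasibility already appears in [6], and funnel methods use a decreasing one [8,11]. The bound (10) also limits increases of $f$, and is tied to the optimality measure of the bundle method.

### 2.3 Statement of the algorithm

**Algorithm 1**

**Step 0.** Choose $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$, bounds $0<\underline\mu\le\bar\mu$, a bundle size $|\mathcal B|_{\max}\ge2$, and $K\in[1,\infty]$. Choose $x^0$, put its oracle element in the bundle, and set $k=0$.

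**Step 1.** Choose $\mu\in[\underline\mu,\bar\mu]$, not decreasing it after a null step. Compute $y$ and $\delta$ by (4). Stop if $\delta=0$.

**Step 2.** If (8), (9) and (10) hold, accept $y$ and go to Step 4.

**Step 3.** If

$$h_k(y)\le c_k-m_1\delta, \tag{11}$$

replace $y$ by a point with $c^+(y)<\alpha_c\min_{i\in I_k}c_i$ and accept it (*restoration*). Otherwise the step is *null*.

**Step 4.** If the bundle has $|\mathcal B|_{\max}$ elements, delete at least two and insert the aggregate. Append the oracle element of $y$.

**Step 5.** If $y$ was accepted, set $x^{k+1}=y$, update the cuts and increase $k$ by one. Go to Step 1.

For $K=\infty$ the cap is void, and this is the method of [10] with zero tolerance. Any finite part of a run of that method is reproduced for all sufficiently large $K$.

The restoration point is left unspecified in [10], and [10, Theorem 3] allows any choice. Example 1 shows that some restriction is needed once boundedness is dropped. We use the following one.

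**(R)** *There is $R>0$ such that every restoration step has the form $x^{k+1}=(1-\tau_k)x^k+\tau_kz^k$, with $\|z^k\|\le R$ and $0\le\tau_k\le\min\{1,Rc_k\}$.*

For bounded iterates this is the condition $\|x^{k+1}-x^k\|=O(c_k)$, familiar from inexact restoration [16]. It can always be met by interpolating with a Slater point, a device also used in [13]. Indeed, $z^k=\bar x$ and $\tau_k=c_k/(c_k-c(\bar x))$ give a feasible point. A Slater point is found once, by finitely many iterations of an unconstrained bundle method applied to $c$.

## 3 Convergence analysis

Put $\Delta_k=(f_k-f_{k+1})^+$. In this section, constants in $O(\cdot)$ may depend on the problem and the run, but not on iteration indices.

**Proposition 1** *Algorithm 1 is well defined, and its serious steps satisfy:*

(i) $q_k=O(c_k+\Delta_k)$. *In particular, $q_k=O(c_k)$ at $c^+$-iterations.*

(ii) *If $c_{k+1}\ge\alpha_cc_k$, then the step is not a restoration, and $q_k=O(\Delta_k)$.*

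*Proof* Every accepted point satisfies (8). Hence a step from a feasible point decreases $f$, and $c_i>0$ at every $c^+$-iteration.

Suppose that (11) holds and $m_1\delta>2c_k$. Then $h_k(y)<-c_k$, so $y$ is feasible and $f(y)<f_k-\alpha_fc_k$. Therefore (8) and (10) hold, and (11) implies (9). It follows that restoration is entered only if $0<m_1\delta\le2c_k$. In that case any feasible point can be chosen in Step 3.

The last inequality, together with (9), proves (i). In case (ii), the requirement of Step 3 excludes restoration, and (8) gives $\alpha_fc_k<\Delta_k$. Now apply (i). □

Runs with finitely many serious steps are covered by known results. If $\delta=0$, then $x^k$ minimizes $h_k$ by (6), and so solves (1) [10, Theorem 1]. If (11) fails along an infinite sequence of null steps at $x^k$, with $\mu$ nondecreasing and bounded, then $x^k$ solves (1) [18, Theorem 4.5]. Neither fact involves Step 2. For the rest of this section, $\{x^k\}$ is infinite.

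The next result refines the usual counting of filter entries [7]. For $p\in\mathbb Z$, let *class $p$* be the set of $c^+$-iterations $i$ with $\alpha_c^{p+1}<c_i\le\alpha_c^p$.

**Proposition 2**

(i) *If $i<j$ belong to the same class, then $f_j<f_i-\alpha_fc_i$.*

(ii) *Let $\gamma,\beta,u>0$. Suppose that $c_i\le u$ and $f_{i+1}-f_i\le\beta c_i^\gamma$ at all $c^+$-iterations $i\ge k$. Then*

$$f_j\le f_k+\frac{\beta(u/\alpha_c)^\gamma}{1-\alpha_c^\gamma}\qquad\text{for all }j\ge k.$$

*Proof* Item (i) follows from (8), since $c_j>\alpha_cc_i$.

For (ii), take $a\in(f_k,f_j]$, and let $i\ge k$ be the first index with $f_{i+1}\ge a$. Then $i$ is a $c^+$-iteration, say of class $p$. Let $i_p\le i$ be the first member of this class that is at least $k$. By the choice of $i$ and by (i),

$$f_{i_p}<a\le f_i+\beta c_i^\gamma\le f_{i_p}+\beta\alpha_c^{p\gamma}.$$

Thus $(f_k,f_j]$ is covered by at most one interval of length $\beta\alpha_c^{p\gamma}$ for each $p$ with $\alpha_c^{p+1}<u$. Summing the lengths gives the bound. □

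Under (R), convexity shows that restoration steps satisfy, for each fixed $z$,

$$\|x^{k+1}-z\|\le\max\{\|x^k-z\|,R+\|z\|\},\qquad \|x^{k+1}-z\|^2\le\|x^k-z\|^2+O(c_k). \tag{12}$$

If $\{f_k\}$ is bounded below, they also satisfy

$$f_{k+1}-f_k\le\tau_k\big(f(z^k)-f_k\big)\le O(c_k). \tag{13}$$

**Proposition 3** *Assume* (R). *If $q_k\to0$ and $\{f_k\}$ has a finite limit, then this limit is $f^*$.*

*Proof* By (2) the limit is at least $f^*$. If it is larger, there are a strictly feasible $z$ and $\eta>0$ such that $h_k(z)\le-\eta$ for all large $k$. Since $\delta_k\to0$, inequality (7) shows that, for large $k$, steps accepted in Step 2 do not increase the distance to $z$. Together with (12), this makes $\{x^k\}$ bounded. But then (6) gives $\liminf h_k(z)\ge0$, a contradiction. □

We first treat the acceptance tests of [10].

**Theorem 1** *Let $K=\infty$ and assume* (R). *Suppose that the subgradients returned by the oracle at the serious iterates are bounded. Then*

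$$f(x^k)\to f^*\qquad\text{and}\qquad c^+(x^k)\to0.$$

*In particular, every accumulation point solves* (1). *If the solution set is nonempty and bounded, then $\{x^k\}$ is bounded and its distance to that set tends to zero.*

The hypothesis on subgradients holds if $\{x^k\}$ is bounded. It also holds for every run if $f$ and $c$ are Lipschitz.

*Proof* Let $L$ bound the subgradients. By the subgradient inequalities at $x^k$ and $x^{k+1}$, both $|f_{k+1}-f_k|$ and $|c_{k+1}-c_k|$ are at most $L\|x^{k+1}-x^k\|$.

Suppose that $c_{k+1}\ge\alpha_cc_k$. Proposition 1(ii) and (5) give $c_k=O(\Delta_k)$ and $\|x^{k+1}-x^k\|=O(\sqrt{\Delta_k})$. Hence $\Delta_k=O(\sqrt{\Delta_k})$, which means $\Delta_k=O(1)$, and so $c_{k+1}=O(\sqrt{\Delta_k})$. Therefore, for all $k$,

$$c_{k+1}\le\alpha_cc_k+O\big(\min\{1,\sqrt{\Delta_k}\}\big). \tag{14}$$

So $\{c_k\}$ is bounded, and $\{f_k\}$ is bounded below by (2).

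By Proposition 2(i), every class is finite. Let $u_k$ be the supremum of $c_i$ over the $c^+$-iterations $i\ge k$, or zero if there are none. Then $u_k\to0$.

At $c^+$-iterations we have $f_{i+1}-f_i=O(\sqrt{c_i})$. This follows from (5) and Proposition 1(i) for steps accepted in Step 2, and from (13) for restorations. Proposition 2(ii) now gives

$$\sup_{j\ge k}f_j\le f_k+O(\sqrt{u_k}),$$

so $\{f_k\}$ has a finite limit. Hence $\Delta_k\to0$, then $c_k\to0$ by (14), and $q_k\to0$ by Proposition 1(i). By Proposition 3 the limit is $f^*$.

Finally, if the solution set is nonempty and bounded, all sublevel sets of the convex function $\max\{f-f^*,c\}$ are bounded. The last assertion follows. □

With the cap, no assumption on subgradients is needed and the conclusion is stronger.

**Theorem 2** *Let $1\le K<\infty$ and assume* (R). *Then $\sum_k(c_k+\delta_k)<\infty$ and $f(x^k)\to f^*$. If* (1) *has no solution, then $\|x^k\|\to\infty$. Otherwise $\{x^k\}$ converges to a solution, and*

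$$|f(x^k)-f^*|=o(1/k),\qquad c^+(x^k)=o(1/k^2).$$

*Proof* Restoration decreases infeasibility, so (10) and induction on $j$ give

$$c_j\le Kq_a\qquad\text{for all }j\ge a. \tag{15}$$

By (2), $\{f_k\}$ is bounded below. At $c^+$-iterations, (10), (13) and Proposition 1(i) give $f_{i+1}-f_i=O(c_i)$. Proposition 2(ii) with $\gamma=1$ then yields

$$f_j\le f_k+O(q_a)\qquad\text{for all }j\ge k\ge a. \tag{16}$$

*A window estimate.* Let $a<b$ and $t=q_a$, and suppose that $q_k>t/2$ for $a\le k<b$. Put $G=(f_a-f_b)^+$. We claim that

$$\sum_{a\le k<b}q_k=O(t+G). \tag{17}$$

At a $c^+$-iteration $i$ in this window, $c_i$ lies between two fixed positive multiples of $t$, by Proposition 1(i) and (15). So only $O(1)$ classes occur. By (16), the values $f_a,\dots,f_b$ lie in an interval of length $G+O(t)$. By Proposition 2(i), the window therefore contains $O(1+G/t)$ $c^+$-iterations.

Each of them raises $f$ by $O(t)$. The total increase of $f$ in the window is thus $O(t+G)$, and so is the total decrease $\sum\Delta_k$.

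By Proposition 1(ii) and (15), $c_{k+1}\le\alpha_cc_k+O(\Delta_k)$. Summing over the window and using $c_a\le t$, we get $\sum c_k=O(t+G)$. Proposition 1(i) now proves (17).

*Summability.* Put $k_0=0$ and $t_e=q_{k_e}$, and let $k_{e+1}$ be the first $k>k_e$ with $q_k\le t_e/2$. Such an index exists by (17), because $\{f_k\}$ is bounded below. Clearly $t_e\le2^{-e}t_0$. By (16),

$$G_e:=(f_{k_e}-f_{k_{e+1}})^+\le f_{k_e}-f_{k_{e+1}}+O(t_e).$$

Hence $\sum G_e<\infty$, and (17) gives $\sum q_k<\infty$. By (16), $\{f_k\}$ converges, and by Proposition 3 its limit is $f^*$. Every accumulation point is thus a solution. If there is no solution, it follows that $\|x^k\|\to\infty$.

*Convergence.* For any solution $z$ we have $h_k(z)\le\lambda c_k$ by (2). Hence (7) and (12) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+O(q_k).$$

The errors are summable, so $\{x^k\}$ is bounded. Taking for $z$ an accumulation point $x^*$ shows that $x^k\to x^*$.

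*Rates.* Let $\sigma=-c(\bar x)$. For large $k$ with $f_k>f^*$, put

$$\tau=\frac{f_k-f^*}{f(\bar x)-f^*+\sigma}\in(0,1],\qquad z=x^*+\tau(\bar x-x^*).$$

By convexity $h_k(z)\le-\tau\sigma$, so (6) yields

$$\tau\sigma\le q_k+\sqrt{2\bar\mu q_k}\,\big(\|x^k-x^*\|+\tau\|\bar x-x^*\|\big).$$

Thus $\tau=o(\sqrt{q_k})$. Together with (2), this gives $|f_k-f^*|=o(\sqrt{q_k})$, and in particular $G_e=o(\sqrt{t_e})$.

By (17), $k_{e+1}-k_e=o(t_e^{-1/2})$. Since $t_e^{-1/2}$ grows at least geometrically, also $k_{e+1}=o(t_e^{-1/2})$. So $t_e=o(1/k^2)$ for $k_e\le k<k_{e+1}$. For these $k$, relations (15), (2) and (16) give

$$c_k\le Kt_e,\qquad -\lambda c_k\le f_k-f^*\le f_{k_e}-f^*+O(t_e)=o(\sqrt{t_e}).$$

This proves both rates. □

## 4 Counterexamples

In this section $K=\infty$, so all runs are runs of the method of [10].

### 4.1 Divergence

Our first example shows that the bound on subgradients in Theorem 1 cannot be omitted.

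**Theorem 3** *For any $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$, there is a problem in $\mathbb R^2$ with a compact feasible set and a Slater point on which the following happens. A run with $\mu=1$ and $|\mathcal B|_{\max}=2$ makes no null or restoration steps, and $\|x^k\|\to\infty$, $c(x^k)\to\infty$.*

*Proof* Write $z=(s,u)$. Define a convex polygonal line by

$$d_k=\Big(\cos\tfrac1{k+1},\ \sin\tfrac1{k+1}\Big),\qquad x^0=0,\qquad x^{k+1}=x^k+d_k.$$

The first coordinate $s_k$ of $x^k$ is at least $k/2$. For $k\ge1$ put

$$\beta_k=1-\langle d_{k-1},d_k\rangle\in(0,1),\qquad b_k(z)=\langle d_{k-1}-d_k,\,z-x^{k+1}\rangle/\beta_k.$$

Then $b_k(x^k)=1$ and $b_k(x^{k\pm1})=0$. The product $\langle d_{k-1}-d_k,d_i\rangle$ is positive for $i<k$ and negative for $i\ge k$. Hence $b_k(x^j)\le0$ for all $j\ne k$.

The distance from the origin to the line $b_k=0$ is $\sum_{i=0}^{k-2}\sin(\frac1{i+1}-\varphi_k)$, where $\varphi_k=\frac12(\frac1k+\frac1{k+1})$. This tends to infinity. So on any bounded set, $b_k\le0$ for all large $k$.

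*Prescribed values.* Let $\Lambda=1/(1-m_2)$, and let $n_k$ be the least power of two with $n_k\ge k+1$. Set

$$c_k=\Lambda n_k(2/\alpha_c)^{n_k-k-1},\qquad f_0=0,\qquad f_{k+1}=f_k-\begin{cases}\frac{1+\alpha_f}2\,c_k&\text{if }n_k=k+1,\\ 1&\text{otherwise.}\end{cases}$$

Then $c_k\ge\Lambda(k+1)$ and $f_k\ge-3\Lambda k$. At each step, either $f_{k+1}<f_k-\alpha_fc_k$ or $c_{k+1}=\alpha_cc_k/2$.

*The functions.* Put $A_0=\ell_0=\Lambda-\langle d_0,\cdot\rangle$ and, for $k\ge1$,

$$A_k=A_{k-1}+\beta_kb_k,\qquad \ell_k=A_{k-1}+M_kb_k,\qquad M_k=c_k-A_{k-1}(x^k).$$

Since $A_{k-1}(x^k)\le A_0(x^k)\le\Lambda-1$, we have $M_k\ge1$. Thus $A_k$ is a convex combination of $A_{k-1}$ and $\ell_k$. These three functions agree at $x^{k+1}$, and $\nabla A_k=-d_k$. Define

$$c(z)=\max\Big\{\|z\|-3\Lambda,\ \sup_k\ell_k(z)\Big\},\qquad f(z)=-6\Lambda s+\sum_{k\ge1}(f_k+6\Lambda s_k)\,b_k(z)^+.$$

Both functions are convex, and they are finite because $b_k(z)\le0$ for large $k$. We have $f(x^k)=f_k$. Also $c(x^k)=\ell_k(x^k)=c_k$, since $\ell_j(x^k)\le\Lambda$ for $j\ne k$. The oracle returns $\nabla\ell_k$ as the subgradient of $c$ at $x^k$.

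At $\bar x=(2\Lambda,0)$ we have $A_0(\bar x)<0$ and $b_k(\bar x)\le b_k(0)\le0$. So $\bar x$ is a Slater point. The feasible set is clearly compact.

*The run.* At $x^0$ the model is $A_0$, and the candidate is $x^1$. Since $f_0-f_1<c_0$, rule (3) keeps the cut $A_0$ at $x^1$. Inductively, the model at $x^k$ is $\max\{A_{k-1},\ell_k\}$, the candidate is $x^{k+1}$, and the aggregate is $A_k$.

All iterations are $f$-iterations, so aggregates are never lowered, $I_k=\{k\}$, and (8) holds. Finally,

$$A_k(x^{k+1})=A_{k-1}(x^k)-\langle d_{k-1},d_k\rangle\ge\Lambda-k-1$$

by induction. Hence $\delta_k\le c_k+k+1<c_k/m_2$, and (9) holds. □

Condition (R) cannot be omitted either, even for Lipschitz data. The example uses the classical existence of stationary sequences that are not minimizing; see [1].

**Example 1** For $z=(s,u)\in\mathbb R^2$, let $f(z)=\|z\|-s$ and $c=f-1$. Then $f^*=0$ is attained at a Slater point. All cuts have gradients of norm at most 2, so all candidates lie within $2/\underline\mu$ of the current iterate.

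Since $\|\nabla f(z)\|^2=2f(z)/\|z\|$, we can choose $x^k$ on the parabola $f=1+(\alpha_c/2)^k$ so far from the origin that, on this ball around $x^k$, $f$ varies by less than $\min\{\alpha_f,1-\alpha_c\}c_k$. Every candidate at $x^k$ is then forbidden. As $x^k$ is not a solution, restoration is eventually entered. All iterations are $f$-iterations, so restoration may return $x^{k+1}$. Along this run $f(x^k)\to1>f^*$.

### 4.2 Bounded iterates that do not converge

The restriction on $m_2$ below admits the parameter values used in the experiments of [10].

**Theorem 4** *Let $m_1,\alpha_f,\alpha_c\in(0,1)$ and $0<m_2\le1/2$. There are Lipschitz convex functions $f,c$ on $\mathbb R^5$, with a compact feasible set and a Slater point, on which the following happens. A run with $|\mathcal B|_{\max}=3$ and $\mu\in\{1,2\}$ never enters restoration, and its serious iterates are bounded but do not converge.*

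The run repeats a cycle governed by a small number $r$. A $c^+$-iteration with infeasibility of order $r^2$ raises $f$ by order $r$. The descent step that follows has length of order $\sqrt r$, and lands at a point whose infeasibility is a huge multiple of $r$. The filter then accepts a long series of steps that drift along the solution set.

*Proof* Write $z=(u_1,u_2,v,w,s)$. The functions $f$ and $c$ are suprema of *pieces*, added in stages. In each stage the coordinate $s$ travels from $s\le0$ to $s\ge1$, or back. We take $\mu=1$ unless stated otherwise.

*Start and induction hypothesis.* The initial pieces are $W=-v$ for $f$ and $\max\{-1/2,\|z\|-10\}$ for $c$. From $x^0=(0,0,-2,0,0)$, two serious steps of unit length lead to the origin, where the first stage begins.

In general, a stage begins at a serious iterate $X$ with $f(X)=W(X)$ and $s(X)\in[-\frac14,0]\cup[1,\frac54]$. Let $I$ be the segment through $X$ parallel to the $s$-axis, with $-\frac12\le s\le\frac32$. We maintain three properties.

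(a) At all points evaluated before $X$, we have $f>f(X)$ and $c-v>f(X)$.

(b) The existing pieces of $c$ are negative on $I$. Each existing piece of $f$ other than $W$ is either strictly below $W$ on $I$, or a positive multiple of $v/2+w$ plus a constant.

(c) We have $f(X)<f_i-\alpha_fc_i$ for all earlier $c^+$-iterations $i$. Except in the first stage, the bundle consists of the element of $X$ and an aggregate that is negative at $X$.

Translate $X$ to the origin, subtract $f(X)$ from $f$, and reverse $s$ if necessary, so that $s$ is to increase. Choose $\varepsilon\in(0,1/400]$ so that the strict inequalities in (b) hold on the closed $3\varepsilon$-neighbourhood of $I$. Fix an integer $N\ge5/\varepsilon^2$ and

$$J>\max\{3,1/\alpha_c\},\qquad \Lambda=4J^N,\qquad \omega=1/(100\Lambda).$$

The number $r>0$ is chosen last, and sufficiently small. From now on, $O(\cdot)$ refers to $r\to0$.

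*The points of a cycle.* Put

$$F=r(v/2+w),\qquad \ell=v-\varepsilon rs,\qquad C=\ell-2\sqrt r\,u_2,\qquad p=\Big(0,0,1,-\frac1r-\frac12,\frac1{\varepsilon r}\Big).$$

Then $F(p)=W(p)=-1$ and $\ell(p)=C(p)=0$.

Let $V=-\nabla F$, and let $-P$ be the point of least norm in the segment $[\nabla F,\nabla W]$. A direct computation gives

$$t:=\|P\|^2=\frac{r^2}{(1+r/2)^2+r^2},\qquad F(P)=W(P)=-t,\qquad C(P)=t.$$

For $\kappa\in\{1,\frac12\}$ let $Q=P-\kappa\nabla F$, so that $W(Q)=-C(Q)=\kappa r/2-t$. Define

$$Y=Q+d,\qquad d=-\theta_F\nabla F-\theta_W\nabla W-\theta_C\nabla C,$$

where the weights sum to one and satisfy

$$F(Y)=W(Y)=C(Y)+W(Q). \tag{18}$$

The first equation reads $v(Y)=-rw(Y)/(1+r/2)$. Here $v(Y)=\theta_W-\theta_C+O(r)$ and $w(Y)=-(1+\kappa+\theta_F)r+O(r^2)$. Substitute the first equation in the second and divide the latter by $r$. The resulting linear system is an $O(r)$ perturbation of $\theta_W=\theta_C$, $4\theta_C=\kappa/2$. Hence the weights exist and are positive, and

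$$\theta_C=\frac\kappa8+O(r),\qquad u_2(Y)=2\sqrt r\,\theta_C,\qquad F(Y)=-\Big(2+\frac{3\kappa}4\Big)r^2+O(r^3). \tag{19}$$

The value $\kappa=\frac12$ is used only to end the stage. In the following definitions $\kappa=1$. Put

$$\theta=1-\theta_C,\qquad \theta'=(1-\omega)\theta+\omega,\qquad D=\frac{2+\theta+N\theta'}{\|p\|^2},$$

$$X'=\big(N\sqrt{\omega r}/2,\ u_2(Y),\ 0,0,0\big)+Dp,\qquad d'=\frac{X'-Y}N,\qquad Y_j=Y+jd'.$$

Since $\langle d,p\rangle=\theta$ and $\langle Y,p\rangle=2+\theta$, we have $\langle d',p\rangle=\theta'$. The choice of $N$ gives

$$3r^2<D\le(N+3)\varepsilon^2r^2.$$

So $F=W$ at $Y_0=Y,\dots,Y_N=X'$, and this common value decreases strictly to $-D$.

*The new pieces.* We use the scaled coordinates $\xi=2u_1/\sqrt{\omega r}$ and $\eta=u_2/u_2(Y)$. Define

$$A(z)=W(Y)-W(Q)-\langle d,z-Y\rangle,$$
$$B(z)=W(Y)+A(Y_1)+\omega^{-1}\langle(1-\omega)d-d',\,z-Y_1\rangle,$$
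$$C_i=\ell+r\big[J^{N-i}(1+2i-2\xi)+\Lambda(\eta-1)\big]\quad(0\le i<N),$$
$$C_*=\ell+r\big[3\Lambda(\eta-1)-1\big].$$

Note that $\langle\nabla B,p\rangle=-1$. The isometry $\Phi(z)=X'+(-u_1,-u_2,v,w,s)$ maps $X$ to $X'$, and $\Phi^2$ is the translation by $2Dp$.

Add to $f$ the pieces $F$, $B$ and the mirror piece $B\circ\Phi+D$. Add to $c$ the pieces $C,C_i,C_*$ and their compositions with $\Phi$. For the moment, let $f$ and $c$ be the maxima of these pieces only, with $W$ included in $f$. Then

$$f\circ\Phi=f-D,\qquad c\circ\Phi=c. \tag{20}$$

Where $f=F=W$, the oracle returns $\nabla F$.

For bounded $(\xi,\eta)$ and $(v,w,s)=O(r)$, we have $F=O(r^2)$ and

$$\frac{C-\ell}r=-\frac\eta2+O(r),\qquad \frac Br=-\frac{1+\xi}4+\frac{1-\omega}{16\omega}(\eta-1)+O(r). \tag{21}$$

The mirror pieces obey the same formulas with $(\xi,\eta)$ replaced by $(N-\xi,1-\eta)$. Using $1+2m<J^m$ for $m\ge1$, we read off the following values.

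- At $X,V,P,Q$ we have $(\xi,\eta)=(0,0)$, and there $f=\max\{F,W\}$ and $c=C$.
- At $Y_j$ we have $(\xi,\eta)=(j,1)$ and $\ell=O(r^2)$. There $f=F=W$ and, for $j<N$, $c=C_j=J^{N-j}r+O(r^2)$.
- For $i<j\le N$ we have $C_i(Y_j)\le-Jr+O(r^2)$.

*One cycle of the algorithm.* We use the characterization of the candidate stated after (4). In step 2, and from step 4 on, the accepted points have $f$ below the threshold $f_i-\alpha_fc_i$ of every earlier $c^+$-iteration. This follows from (c) and from $f(Y)<f(P)-t$, a consequence of (19).

1. At $X$ we have $c=0$, and the element of $X$ gives the cut $F$. The other cuts are inactive at $V$ and $P$. So the candidate is $V$, where $f=r/2$. The step is null and supplies the cut $W$. If the bundle is full, delete the two elements other than that of $X$. (In the very first cycle this step is absent, because the bundle already has the cuts $W,W,F$.)

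2. The bundle is now full. The candidate is $P$, with $\delta=t/2$ and $f(P)=-t$. It is accepted. Delete the two elements other than that of $X$.

3. At $P$ take $\mu=1/\kappa$. The cuts are $F+t$, $C$ and the aggregate $-\langle P,\cdot\rangle$. Their values at $Q$ are $-5\kappa r^2/4$, $t-\kappa r/2$ and $-(1+\kappa)t$. The first is the largest, so the candidate is $Q$. It is feasible, and $\delta=t+5\kappa r^2/8<2t$. So it is accepted, by the first alternative in (9). This is the only $c^+$-iteration of the cycle. Delete the two elements other than that of $P$.

4. At $Q$ the cuts are $F-f(Q)$, $W-f(Q)$ and $C$. By (18) the candidate is $Y$. Since $\delta\le f(Q)-f(Y)$, it is accepted, whatever the value of $c(Y)$. Delete all three elements. The aggregate is $A$.

5. At $Y$ the cuts are $A$ and $C_0$. The candidate is
$$Z=Y+d-\omega'(\nabla C_0+d),\qquad \omega'=\frac{(C_0-A)(Y+d)}{\|\nabla C_0+d\|^2}.$$
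Here $\omega'$ is positive and $O(r)$. Thus $(\xi,\eta)=(0,2)+O(r)$ at $Z$, and $C_0(Z)=A(Z)=-9r/16+O(r^2)$. This gives $\ell(Z)=-(J^N+\Lambda+9/16)r+O(r^2)$. From the definitions and (21),
$$c(Y)<C_*(Z)\le c(Z)\le3\Lambda r,\qquad f(Z)=B(Z)>6\Lambda r.$$
So (8) and (11) both fail. The step is null, and by (3) it supplies the cut $B-f(Y)$. Nothing is deleted.

6. At $Y_1$ the cuts $A$ and $B-f(Y)$ agree and exceed $C_0$. Also $-d'=(1-\omega)\nabla A+\omega\nabla B$. Hence the next candidate is $Y_1$, and the aggregate is $A'=A(Y_1)-\langle d',\cdot-Y_1\rangle$. From now until the end of the cycle, delete all elements whenever the bundle is full. We have
$$A'(Y_j)=-r/2-(j-1)\omega r/4+O(r^2)>-r\qquad(1\le j\le N).$$
Consequently the cuts $C_i$ stay inactive, and the subsequent candidates are $Y_2,\dots,Y_N$. For the step from $Y_j$ we have $\delta\le c(Y_j)+r<2c(Y_j)$ and $c^+(Y_{j+1})<\alpha_cc(Y_j)$. All these candidates are therefore accepted.

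The cycle ends at $X'=\Phi(X)$. Apart from the element of $X'$, the bundle has only cuts that are at most $-r/2+O(r^2)$ at $\Phi(V)$ and $\Phi(P)$. By (20), the next cycle is the image of this one under $\Phi$, and so on.

*Ending the stage.* Each cycle advances $s$ by $D/(\varepsilon r)=O(r)$. Repeat cycles until one ends with the original coordinate $s$ beyond its target, 1 or 0. Then perform steps 1–4 once more, with $\kappa=\frac12$. Call the resulting point $X^*$; the next stage begins there. The total displacement is less than 2 in $s$. By the form of $p$, all points of the stage lie within $3\varepsilon$ of $I$.

*Different stages do not interfere.* As $r\to0$, the new pieces of $f$ tend to the constant $0$ and the new pieces of $c$ tend to $v$. By (a), they change nothing at points evaluated before $X$. At $X$ itself they raise $c$ to $0$, but $X$ was accepted on the value of $f$ alone.

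Conversely, at the points of this stage preceding $X^*$ we have $c\ge-r/2$ and $f\ge W$. So the old pieces covered by the strict inequalities in (b) are inactive. At these points and at $X^*$ we also have $F\le0$. Hence the old pieces of the form $r'(v/2+w)+\text{const}$ do not exceed $F$, provided that $r<r'$.

*The induction hypothesis at $X^*$.* In each cycle, $c-v$ is at least the value of $f$ at the start of that cycle. Moreover, $f(X^*)$ is smaller than all previous values of $f$. This gives (a). Property (c) follows from step 4 and (19).

For (b), use the coordinates of the last cycle. At $X^*$ we have $(\xi,\eta)=(0,\frac12)+O(r)$. By (21), the new pieces of $c$ are at most $-r/4+O(r^2)$ there, and their slope in $s$ has absolute value $\varepsilon r$. The piece $B$ and its mirror lie below $W(X^*)$ by at least $(1-\omega)r/(32\omega)$. Their slope in $s$ is at most $3\varepsilon r/\omega$ in absolute value, because $D\le(N+3)\varepsilon^2r^2$.

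Since $\varepsilon\le1/400$, the required strict inequalities hold on the whole new segment, which has length 2. For the older pieces they hold by the choice of $\varepsilon$.

This completes the induction. We may take $r$ so small in each stage that all pieces are Lipschitz with constant 2. Their suprema are finite at $x^0$, and hence finite and Lipschitz everywhere. The point $x^0$ is a Slater point. The initial piece of $c$ makes the feasible set compact and, by (b), the iterates bounded. Finally, $s(x^k)\ge1$ and $s(x^k)\le0$ both occur infinitely often. □

The run just constructed satisfies all the hypotheses of Theorem 1. So the convergence of iterates in Theorem 2 is false for $K=\infty$.

The constructions in Theorems 3 and 4 use small bundles, which [10] explicitly permits. We do not know whether they have analogues when no cut is ever discarded. The rates in Theorem 2 count serious steps only, and we have not studied the choice of $K$ numerically.
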